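\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\g}{\bs{g}}
\newcommand{\vv}{\bs{v}}
\newcommand{\A}{\bs{A}}
\newcommand{\one}{\bs{1}}

\begin{document}

\title[Acceleration by Variable Bregman Majorants]{Acceleration by Variable Bregman Majorants and its Limits, with an Application to Dirichlet Maximum Likelihood Estimation}
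\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
The Variable Bregman Majorization-Minimization (VBMM) algorithm changes its majorant at every iteration in order to converge faster. We determine how much this can achieve when the majorants are separable.

For every smooth coercive convex function of $d$ variables, there is a family of separable Bregman majorants for which VBMM, with no extrapolation, converges at the rate $O(d^2\ln^2k/k^2)$. The proof rests on an explicit randomized method that changes one coordinate at a time and never increases the objective.

We then prove lower bounds for each individual problem. Let $\kappa_*$ be the condition number of the Hessian at the solution after optimal diagonal scaling. Halving the objective gap takes at least of order $\sqrt{\kappa_*}$ iterations, which our majorants attain up to a factor $d\ln(2d\kappa_*)$. With variable metrics, or with Bregman functions of the usual parametric form, it takes of order $\kappa_*$ iterations under every selection rule. The sharp constant in this comparison with the best fixed metric is $\pi$. Finally, acceleration cannot be free of the dimension, and the Dirichlet likelihood is an example.

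\smallskip\noindent\textbf{Keywords.} Majorization-Minimization; Bregman divergence; acceleration; lower bounds; Dirichlet distribution.\par}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{eq:pb}
\underset{\x\in\R^d}{\mathrm{minimize}}\; f(\x),
\end{equation}
where $f$ is convex and differentiable on its open domain. A \emph{Majorization-Minimization} (MM) method replaces $f$ by a function that lies above it and touches it at the current iterate, and then minimizes that function \cite{LHY}. In large dimension the majorant is usually \emph{separable}, that is, a sum of functions of one variable. This is the case for EM-type methods in tomography \cite{DePierro}, for diagonal variable metric methods \cite{CPR}, and for Minka's method for the Dirichlet likelihood \cite{Minka}.

When all majorants come from one Bregman function, MM is the Bregman gradient method, whose rate is $O(1/k)$ \cite{BBT}. In the oracle model and in high dimension, this rate cannot be improved for general Bregman functions \cite{DTAB}; see \cite{AO} for the entropy. Martin, Pesquet, Steidl and Ben Ayed \cite{MPSB} studied the \emph{Variable Bregman Majorization-Minimization} (VBMM) algorithm, in which the Bregman function depends on the iterate, with the aim of accelerating convergence. They proved subsequential convergence and observed a speed-up numerically. Adly et al.\ \cite{Adly} obtained convergence of the iterates, with the usual rates, under the Kurdyka--\L ojasiewicz property. These results do not say whether varying the majorant can change the order of convergence, nor what limits the gain.

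The general acceleration techniques leave the MM framework. They extrapolate the iterates \cite{N83,N12,HRX}, or take long steps that may increase $f$ \cite{AP}. The closest precedent for our purpose is Young's theorem \cite{Young}: successive over-relaxation decreases $f$ at each step and has square-root dependence on the condition number. That theorem is restricted to quadratic functions with a consistently ordered Hessian.

In this paper, we prove three results on separable majorants.
\begin{enumerate}[label=(\roman*)]
\item \emph{VBMM can accelerate on every smooth convex problem with compact sublevel sets.} Suitable Bregman functions give accuracy $\varepsilon$ in $O(d\sqrt{\Lambda}\ln(2d\Lambda))$ iterations. Here $\Lambda=LR^2/\varepsilon$, $L$ is the smoothness constant and $R$ is the radius of the initial sublevel set (Theorem~\ref{thm:acc}).
\item \emph{The square root is optimal on every nondegenerate problem, and the customary Bregman functions never reach it.} Their complexity is proportional to the optimally scaled condition number, even if they are selected with full knowledge of the solution (Theorem~\ref{thm:low}). We find the best constant in this bound (Proposition~\ref{prop:sharp}).
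\item \emph{Some dependence on $d$ is necessary.} No separable majorants give a dimension-free rate better than $1/k$ (Proposition~\ref{prop:rankone} and Remark~\ref{rem:dim}).
\end{enumerate}
Unlike the oracle bounds of \cite{DTAB,AO}, our lower bounds hold for a given function and place no restriction on the information used.

Several ingredients come from earlier work. The method behind (i) has an auxiliary sequence that accumulates gradients, as in \cite{N83,AZO}, and it is analyzed in continuous time, as in \cite{Even}. Its jump rates resemble those of event-chain and zig-zag samplers \cite{MKK,BFR}, and its moves across a level set resemble over-relaxed slice sampling \cite{Neal}. The proof of (ii) combines the optimality condition for diagonal scaling, which goes back to \cite{FS}, with the Gaussian argument behind the $\pi/2$ form of Grothendieck's inequality \cite{Rietz,N98}.

Section~\ref{sec:alg} presents the algorithms and the link between them. Section~\ref{sec:conv} contains the accelerated rate and the lower bounds. Section~\ref{sec:dir} treats the Dirichlet likelihood and the role of the dimension.

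We write $a_\pm=\max(\pm a,0)$ and $\|\x\|_{\A}^2=\langle\x,\A\x\rangle$, and $\bs e_i$ is the $i$-th canonical vector. A box is a product of intervals. The letter $C$ denotes universal constants.

\section{Problem and algorithm}\label{sec:alg}

We work in the setting of \cite{MPSB}, without the nonsmooth term. The following assumption is in force throughout.

\begin{assumption}\label{as:f}~
\begin{enumerate}[label=(\roman*)]
\item $f$ is convex, finite on an open box $\cD\subseteq\R^d$, and equal to $+\infty$ elsewhere.
\item $f$ has a locally Lipschitz gradient on $\cD$.
\item The sublevel sets of $f$ are compact.
\end{enumerate}
\end{assumption}

We fix a minimizer $\x^*$ and call $u=f-f(\x^*)$ the \emph{gap}. The Bregman divergence of a differentiable function $h$ is
\[
D_h(\x,\y)=h(\x)-h(\y)-\langle\nabla h(\y),\x-\y\rangle .
\]

\begin{definition}[Admissible kernel]
A \emph{kernel} is a differentiable, strictly convex function on $\cD$ of the form $h(\x)=\sum_i h_i(x_i)$. It is \emph{admissible at} $\y\in\cD$ if $D_f(\x,\y)\le D_h(\x,\y)$ for every $\x\in\cD$, that is, if
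\[
q(\x)=f(\y)+\langle\nabla f(\y),\x-\y\rangle+D_h(\x,\y)
\]
majorizes $f$ on $\cD$.
\end{definition}

Separability is what gives the question its content. Without it, the choice $h=f$ would solve a strictly convex problem in one step.

An admissible majorant $q$ is strictly convex and has compact sublevel sets, so it has a unique minimizer $\y^+$. We call $\y\mapsto\y^+$ a \emph{VBMM step}. From $\nabla q(\y^+)=0$ we get
\begin{align}
D_h(\y,\y^+)+D_h(\y^+,\y)&=\langle\nabla f(\y),\y-\y^+\rangle,\label{eq:sum}\\
f(\y)-f(\y^+)&=D_h(\y,\y^+)+D_h(\y^+,\y)-D_f(\y^+,\y)\ge0.\label{eq:dec}
\end{align}

\begin{algorithm}[H]
\textbf{Input:} $\x^{(0)}\in\cD$.\\
\For{$\ell=0,1,\dots$}{
Select a kernel $h^{(\ell)}$ that is admissible at $\x^{(\ell)}$.\\
$\x^{(\ell+1)}=\arg\min_{\x\in\cD}\ \langle\nabla f(\x^{(\ell)}),\x\rangle+D_{h^{(\ell)}}(\x,\x^{(\ell)})$.}
\caption{VBMM with separable majorants\label{alg:vbmm}}
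\end{algorithm}
\medskip

In \cite{MPSB}, a family $(h_{\y})_{\y\in\cD}$ is given in advance and $h^{(\ell)}=h_{\x^{(\ell)}}$. Our accelerated rate holds in that form. Our lower bounds allow any selection.

The fast trajectories will be supplied by the next method. Each iteration needs one gradient and at most one search along a line.

\medskip
\begin{algorithm}[H]
\textbf{Input:} $\x^{(0)}\in\cD$ and $\eta>0$. Draw $\z^{(0)}\sim\mathcal N(\x^{(0)},\eta\bs I)$.\\
\For{$\ell=0,1,\dots$, as long as $\g=\nabla f(\x^{(\ell)})\ne0$,}{
Draw independent standard exponential variables $E_1,\dots,E_d$.\\
Define $s_j$ by $\int_0^{s_j}\big(g_j(x_j^{(\ell)}-z_j^{(\ell)})+\eta s g_j^2\big)_+\,ds=E_j$, with $s_j=+\infty$ if $g_j=0$.\\
Set $i=\arg\min_j s_j$ and $\z^{(\ell+1)}=\z^{(\ell)}-\eta s_i\g$.\\
Let $S$ be the segment from $\x^{(\ell)}$ to $\x^{(\ell)}+(z_i^{(\ell+1)}-x_i^{(\ell)})\bs e_i$.\\
Let $S'=\{\x\in S\mid f(\x)\le f(\x^{(\ell)})\}$.\\
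\eIf{$x_i^{(\ell)}=x_i^{(0)}$}{draw $\x^{(\ell+1)}$ uniformly from $S'$.}{draw a point uniformly from $S$ and let $\x^{(\ell+1)}$ be its projection onto $S'$.}}
\caption{Randomized over-relaxation\label{alg:relax}}
\end{algorithm}
\medskip

We now show that these moves are limits of VBMM steps. The first lemma reduces admissibility to a compact set.

\begin{lemma}\label{lem:complete}
Let $B$ and $B'$ be compact boxes in $\cD$ with $B\subset\operatorname{int}B'$. There is a separable convex $C^2$ function $\omega\ge0$ on $\cD$, vanishing on $B$, with the following property. If $\y\in B$ and a kernel $h$ satisfies $D_h(\cdot,\y)\ge D_f(\cdot,\y)$ on $B'$, then $h+\omega$ is admissible at $\y$.
\end{lemma}

\begin{proof}
Exhaust $\cD$ by compact boxes $B_n=\prod_iB_{n,i}$ with $B_0=B$, $B_1=B'$ and $B_n\subset\operatorname{int}B_{n+1}$. Set
\[
\omega(\x)=\sum_{n\ge0}c_n\sum_i\operatorname{dist}(x_i,B_{n,i})^3,
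\]
a locally finite sum. Choose $c_n$ so that, outside $B_{n+1}$, the $n$-th term exceeds the maximum of $D_f$ on $B_{n+2}\times B$. Then $D_\omega(\x,\y)=\omega(\x)\ge D_f(\x,\y)$ for $\x\in\cD\setminus B'$ and $\y\in B$.
\end{proof}

\begin{proposition}\label{prop:real}~
\begin{enumerate}[label=(\roman*)]
\item If $f(\y+t_1\bs e_i)<f(\y)$, there are VBMM steps from $\y\in\cD$ that end arbitrarily close to $\y+t_1\bs e_i$.
\item Let $X_\ell$ be the set of points that can be reached from $\x^{(0)}$ in $\ell$ VBMM steps. Almost surely, every iterate $\x^{(\ell)}$ produced by Algorithm~\ref{alg:relax} lies in the closure of $X_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $B$, $B'$ and $\omega$ as in Lemma~\ref{lem:complete}, with both points in the interior of $B$. Let $L'$ be a Lipschitz constant of $\nabla f$ on $B'$. For small $\rho>0$, the function
\[
\varphi(t)=f(\y+t\bs e_i)-f(\y)+\rho t^2/2
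\]
satisfies $\varphi(t_1)=-a<0$. If $K\ge L'+L'^2/\rho$, the descent lemma at $\y+v_i\bs e_i$ and Young's inequality give, for $\y+\vv\in B'$,
\begin{equation}\label{eq:split}
f(\y+\vv)\le f(\y)+\varphi(v_i)+\sum_{j\ne i}\Big(\partial_jf(\y)v_j+\frac K2v_j^2\Big).
\end{equation}

We raise $\varphi$ so as to move its minimizer to $t_1$. Let $p(t)=-a/2+a(t-t_1)^2/(4t_1^2)$. Let $\chi$ be a convex $C^1$ function with $\chi(s)=s_+$ for $|s|\ge a/8$, and let $\chi^*$ be its conjugate. Set
\[
\psi=\varphi+\chi(p-\varphi)=\sup_{0\le\theta\le1}\big((1-\theta)\varphi+\theta p-\chi^*(\theta)\big).
\]
Then $\psi$ is $C^1$ and strongly convex, and $\psi\ge\varphi$. It equals $\varphi$ near $0$ and $p$ near $t_1$, so its minimizer is $t_1$. By \eqref{eq:split} and Lemma~\ref{lem:complete}, the kernel
\[
h(\x)=\psi(x_i-y_i)+\frac K2\sum_{j\ne i}x_j^2+\omega(\x)
\]
is admissible at $\y$. For large $K$, its step ends at $\y+t_1\bs e_i-K^{-1}\sum_{j\ne i}\partial_jf(\y)\bs e_j$.

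(ii) We use induction. Let $\y_n\in X_\ell$ tend to $\x^{(\ell)}$, and set $\vv=\x^{(\ell+1)}-\x^{(\ell)}$. Almost surely $g_i(x_i^{(\ell)}-z_i^{(\ell+1)})>0$ and $\vv\neq0$, so $\vv$ is a descent direction. Since $f(\x^{(\ell+1)})\le f(\x^{(\ell)})$, convexity gives $f(\x^{(\ell)}+\theta\vv)<f(\x^{(\ell)})$ for $\theta\in(0,1)$. Hence $f(\y_n+\theta\vv)<f(\y_n)$ for large $n$. By (i), $\y_n+\theta\vv$ lies in the closure of $X_{\ell+1}$. Let $n\to\infty$ and then $\theta\to1$.
\end{proof}

\begin{remark}
When the step crosses almost the whole sublevel set, the majorant built above is almost flat between $\y$ and $\y^+$. Then $D_h(\y,\y^+)$ is much smaller than $D_h(\y^+,\y)$. Theorem~\ref{thm:low}(ii) shows that acceleration requires this asymmetry.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

The main results are Theorems~\ref{thm:acc} and~\ref{thm:low}. The first rests on a volume argument. Algorithm~\ref{alg:relax} dilutes a certain reference measure at a rate comparable to the current gap. The total possible dilution is limited, so the gap cannot remain large for long.

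\subsection{Accelerated rate}

Let $\Omega=\{\x\mid f(\x)\le f(\x^{(0)})\}$. Let $L,R>0$ be such that $\nabla f$ is $L$-Lipschitz on $\Omega$ and $\|\x-\x^*\|\le R$ on $\Omega$.

Consider a ray from $\x\in\Omega$ along which $f$ has initial slope $-s<0$. The part of the ray on which $f\le f(\x)$ lies in $\Omega$, so the descent lemma applies to it. Its length is therefore at least $2s/L$, and $f$ drops by at least $s^2/(2L)$ on it. In particular,
\begin{equation}\label{eq:grad}
(\forall\x\in\Omega)\quad\|\nabla f(\x)\|^2\le2Lu(\x)\le L^2R^2 .
\end{equation}
Algorithm~\ref{alg:relax} is unchanged when $f$ is multiplied by a positive constant. It commutes with dilations if $\eta$ is scaled as a squared length. In the next two lemmas we may thus assume $L=R=1$.

We regard $s_i$ as the duration of an iteration. This defines a Markov process $(\x_t,\z_t)_{t\ge0}$ on $\Omega\times\R^d$. Between jumps it follows the flow
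\[
\Phi_s(\x,\z)=(\x,\z-\eta s\nabla f(\x)).
\]
Coordinate $i$ of $\x$ jumps at rate $(\lambda_i)_+$, where
\[
\lambda_i(\x,\z)=(x_i-z_i)\,\partial_if(\x).
\]
Let $Q$ be the jump kernel, whose total mass is $\lambda=\sum_i(\lambda_i)_+$. Given $\z_0$, the rates are bounded on bounded time intervals, so the process does not explode.

For $\delta,\tau>0$, define on $\Omega\times\R^d$ the measure
\[
\nu(d\x,d\z)=w(u(\x))\prod_{i=1}^d\Big(dx_i+\tau\,\mathrm{Dirac}_{x_i^{(0)}}(dx_i)\Big)\,d\z,
\qquad w(r)=(r+\delta)^{-2d-1}.
\]
The flow preserves $\nu$, since it translates $\z$ for each fixed $\x$. The atoms serve to give positive mass to the starting point.

\begin{lemma}\label{lem:balance}
We have $\nu Q\le c\,\nu$, where
\[
c(\x,\z)=\sum_{i}(\lambda_i)_-+\frac{u(\x)+\delta}{2}+\tau\big(d+\|\x^{(0)}-\z\|_1\big).
\]
\end{lemma}

\begin{proof}
Fix $i$, $\z$ and $(x_j)_{j\ne i}$. Write $t=x_i$, $t_0=x_i^{(0)}$ and $\zeta=z_i$, and let $\varphi(t)$ be the gap along this line. We bound the measure of arrivals produced by the jumps of coordinate $i$.

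\emph{\textbf{Jumps from the Lebesgue part.}}
For $\min\varphi<r\le u(\x^{(0)})$, write $\{\varphi\le r\}=[a,b]$. Points with $\varphi'=0$ do not jump. On each of the two remaining branches we use $r=\varphi(t)$ as the variable, so that $dr=|\varphi'(t)|\,dt$. Jumps then leave $b$ with intensity $(b-\zeta)_+w(r)\,dr$, and they leave $a$ with intensity $(\zeta-a)_+w(r)\,dr$.

A jump from $b$ draws a uniform point of $[\zeta,b]$ and projects it onto $[a,b]$. Per unit of $w(r)\,dr$, the arrivals consist of Lebesgue measure on $[a,b]\cap[\zeta,\infty)$ and a mass $(a-\zeta)_+$ at $a$. Similarly, jumps from $a$ give Lebesgue measure on $[a,b]\cap(-\infty,\zeta]$ and a mass $(\zeta-b)_+$ at $b$.

Now integrate over $r$ and return to the variable $t$. The point masses give the density
\[
\big((t-\zeta)\varphi'(t)\big)_-\,w(\varphi(t))=(\lambda_i)_-\,w(\varphi(t)).
\]
The two Lebesgue measures add up to Lebesgue measure on $[a,b]$. They give a density at most
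\[
\int_{\varphi(t)}^\infty w(r)\,dr=\frac{\varphi(t)+\delta}{2d}\,w(\varphi(t)).
\]

\emph{\textbf{Jumps from the atom.}}
If they occur, their intensity is $\tau w(\varphi(t_0))|t_0-\zeta||\varphi'(t_0)|$. They are spread uniformly over $S'$, whose length is at least $\min(|t_0-\zeta|,2|\varphi'(t_0)|)$. On $S'$ we have $w(\varphi(t))\ge w(\varphi(t_0))$. Since $|\varphi'(t_0)|\le1$, the resulting density is at most $\tau(1+|t_0-\zeta|)\,w(\varphi(t))$.

It remains to integrate over the other variables and to sum over $i$.
\end{proof}

\begin{lemma}\label{lem:dom}
Suppose that the law $\mu_0$ of $(\x_0,\z_0)$ satisfies $\mu_0\le K\nu$. Then, for every $t\geq0$ and every measurable $\chi\ge0$,
\[
\E\Big[\exp\Big(\int_0^t(\lambda-c)(\x_s,\z_s)\,ds\Big)\chi(\x_t,\z_t)\Big]\le K\int\chi\,d\nu .
\]
\end{lemma}

\begin{proof}
Let $\mu_t^n(\chi)$ be the expectation restricted to paths with fewer than $n$ jumps in $[0,t]$. We show by induction that $\mu_t^n\le K\nu$ for all $t$, starting from $\mu_t^0=0$.

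Set $P_s\chi=\exp(-\int_0^sc\circ\Phi_r\,dr)\,\chi\circ\Phi_s$. The probability of no jump along a flow segment is $\exp(-\int\lambda)$. Decomposing according to the last jump and using Lemma~\ref{lem:balance}, we obtain
\[
\mu_t^{n+1}(\chi)=\mu_0(P_t\chi)+\int_0^t(\mu^n_{t-s}Q)(P_s\chi)\,ds
\le K\Big(\nu(P_t\chi)+\int_0^t\nu(cP_s\chi)\,ds\Big).
\]
Put $G_s=\int_0^sc\circ\Phi_{-r}\,dr$. As the flow preserves $\nu$, the right-hand side equals
\[
K\int\chi\Big(e^{-G_t}+\int_0^t(\partial_sG_s)\,e^{-G_s}\,ds\Big)d\nu=K\int\chi\,d\nu .
\]
Monotone convergence as $n\to\infty$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:rate}
Let $0<\varepsilon\le LR^2$, and set
\[
\Lambda=LR^2/\varepsilon,\qquad\gamma=2\ln(60d\Lambda),\qquad\eta=R^2/(d\gamma).
\]
With probability at least $1/2$, Algorithm~\ref{alg:relax} reaches a gap of at most $\varepsilon$ within $804\,d\gamma\sqrt\Lambda$ iterations.
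\end{proposition}

\begin{proof}
Assume $L=R=1$. Take $T=48d\gamma\Lambda$, $\delta=d/T$ and $\tau=d/T^2$. Note that $\gamma\ge8$ and $\ln T\le\gamma$.

\emph{\textbf{Total dilution.}}
Lemma~\ref{lem:dom} applies with $K^{-1}=(2\pi\eta)^{d/2}\tau^dw(u(\x^{(0)}))$. Choose $\chi=\exp(-\|\z-\x^*\|^2/(4\eta))$. Each coordinate of $\Omega$ ranges over an interval of length at most $2$, so
\[
\int\chi\,d\nu\le w(0)(2+\tau)^d(4\pi\eta)^{d/2}.
\]
Since $u(\x^{(0)})\le1/2$, it follows that
\[
H:=\ln\Big(K\int\chi\,d\nu\Big)\le(2d+1)\ln\Big(1+\frac1{2\delta}\Big)+d\ln\Big(1+\frac2\tau\Big)+\frac d2\ln2\le5d\gamma+\frac32d .
\]

\emph{\textbf{Integrated gap.}}
By the definition of $c$,
\[
\lambda-c=\langle\nabla f(\x),\x-\z\rangle-\frac{u(\x)+\delta}2-\tau\big(d+\|\x^{(0)}-\z\|_1\big).
\]
Convexity and $\dot\z_s=-\eta\nabla f(\x_s)$ give
\[
\langle\nabla f(\x_s),\x_s-\z_s\rangle\ge u(\x_s)+\frac{d}{ds}\frac{\|\z_s-\x^*\|^2}{2\eta}.
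\]
Applying Jensen's inequality in Lemma~\ref{lem:dom}, we get, for $t\le T$,
\begin{multline*}
\frac12\,\E\int_0^tu(\x_s)\,ds+\frac{\E\|\z_t-\x^*\|^2}{4\eta}\\
\le H+\frac{\E\|\z_0-\x^*\|^2}{2\eta}+\frac{\delta T}2+\tau\int_0^T\big(d+\E\|\x^{(0)}-\z_s\|_1\big)\,ds .
\end{multline*}
The second term on the right is at most $d(\gamma+1)/2$, and the third equals $d/2$. Moreover,
\[
\E\|\x^{(0)}-\z_s\|_1\le\sqrt d\,\big(\sqrt{d\eta}+\eta s\big)\le d+s,
\]
so the fourth term is at most $d$. The whole right-hand side is thus at most $6d\gamma$. Therefore
\begin{equation}\label{eq:two}
\E\int_0^Tu(\x_s)\,ds\le12d\gamma,\qquad\sup_{t\le T}\E\|\z_t-\x^*\|^2\le24 .
\end{equation}

\emph{\textbf{Number of iterations.}}
The gap is nonincreasing, so $\E u(\x_T)\le12d\gamma/T=\varepsilon/4$. Let $J$ be the number of jumps in $[0,T]$. We have $\lambda\le\|\x-\z\|\,\|\nabla f(\x)\|$ and $\E\|\x_t-\z_t\|^2\le(1+\sqrt{24})^2\le35$. By \eqref{eq:grad}, \eqref{eq:two} and the Cauchy--Schwarz inequality,
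\[
\E J=\E\int_0^T\lambda(\x_s,\z_s)\,ds\le\sqrt{35T}\sqrt{24d\gamma}\le201\,d\gamma\sqrt\Lambda .
\]
By Markov's inequality, each of the events $\{u(\x_T)>\varepsilon\}$ and $\{J>804\,d\gamma\sqrt\Lambda\}$ has probability at most $1/4$.
\end{proof}

\begin{theorem}\label{thm:acc}
Under Assumption~\ref{as:f}, there is a family $(h_{\y})_{\y\in\cD}$ of separable kernels, with $h_{\y}$ admissible at $\y$, such that the following holds for every $\x^{(0)}\in\cD$.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:vbmm} with $h^{(\ell)}=h_{\x^{(\ell)}}$ reaches a gap of at most $\varepsilon\le LR^2$ within $Cd\sqrt\Lambda\ln(2d\Lambda)$ iterations, where $\Lambda=LR^2/\varepsilon$. Consequently,
\[
(\forall k\ge1)\quad f(\x^{(k)})-\min f\le C\,\frac{d^2LR^2\ln^2(k+1)}{k^2}.
\]
\item If $u(\x)\ge\frac{L}{2\kappa}\|\x-\x^*\|^2$ on $\Omega$ for some $\kappa\ge1$, it multiplies the gap by at most $\varepsilon\in(0,1)$ within $Cd\sqrt\kappa\,\ln(2d\kappa)\ln(2/\varepsilon)$ iterations.
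\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $2^j<u(\y)\le2^{j+1}$ with $j\in\mathbb Z$. Let $k(\y)$ be the least number of VBMM steps needed to go from $\y$ to $\{u\le2^j\}$. Apply Proposition~\ref{prop:rate} from $\y$ with accuracy $2^{j-1}$, and then Proposition~\ref{prop:real}(ii). This shows that $k(\y)$ is finite and that, for $\y\in\Omega$,
\begin{equation}\label{eq:stage}
k(\y)\le Cd\sqrt{\Lambda_j}\,\ln(2d\Lambda_j),\qquad\Lambda_j=2^{1-j}LR^2 .
\end{equation}
Let $h_{\y}$ be the first kernel in a shortest such sequence. At a minimizer, take any admissible kernel; Lemma~\ref{lem:complete} provides one.

Each step now either reaches $\{u\le2^j\}$ or lowers $k(\cdot)$ by one. Hence \eqref{eq:stage} bounds the number of iterations spent in the $j$-th range of gaps. Summing over the ranges with $2^{j+1}>\varepsilon$ gives a geometric series and proves the first claim of (i). The rate follows by taking $\varepsilon$ equal to the stated bound with a large enough constant.

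For (ii), the sublevel set of $\y$ has squared radius at most $2^{j+2}\kappa/L$ about $\x^*$. Thus \eqref{eq:stage} holds with $\Lambda_j=8\kappa$. At most $2+\log_2(1/\varepsilon)$ ranges are visited.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:relax} is explicit, whereas the family in Theorem~\ref{thm:acc} is obtained by selection and is not claimed to be continuous in $\y$. The theorem describes what VBMM can achieve. It does not improve on the oracle complexity of methods that extrapolate.
\end{remark}

\subsection{Lower bounds}

\begin{assumption}\label{as:nd}
$f$ is $C^2$ near $\x^*$, and $\A=\nabla^2f(\x^*)$ is positive definite.
\end{assumption}

The optimally scaled condition number of $\A$ is
\[
\kappa_*=\min\{\kappa\mid\A\preceq\bs D\preceq\kappa\A\text{ for some diagonal matrix }\bs D\}.
\]

\begin{definition}[Local complexity]
Let $\cH$ be a set of kernels and $\varepsilon\in(0,1)$. Let $k_{\cH}(\x^{(0)},\varepsilon)$ be the least $k$ for which some run of Algorithm~\ref{alg:vbmm} with kernels in $\cH$ satisfies $u(\x^{(k)})\le\varepsilon u(\x^{(0)})$. We set
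\[
N_{\cH}(\varepsilon)=\limsup_{\x^{(0)}\to\x^*}k_{\cH}(\x^{(0)},\varepsilon),
\]
and we write $N(\varepsilon)$ when all kernels are allowed.
\end{definition}

The minimum is taken over all runs. A lower bound on $N_{\cH}$ therefore covers every selection rule, including rules that use the past, random choices or $\x^*$ itself. These quantities are invariant under diagonal changes of variables.

\begin{definition}[Regular and symmetric sets]
The set $\cH$ is \emph{regular} if, for every $\rho>0$, there is a neighborhood $U$ of $\x^*$ on which every $h\in\cH$ is $C^2$ and
\[
(\forall\x,\y\in U)\quad\nabla^2h(\x)\preceq(1+\rho)\nabla^2h(\y).
\]
Following \cite{BBT}, we call $\cH$ \emph{$\sigma$-symmetric} if $D_h(\y,\x)\ge\sigma D_h(\x,\y)$ for every $h\in\cH$ and all $\x,\y$ in a fixed neighborhood of $\x^*$.
\end{definition}

\begin{example}\label{ex:reg}
Let each $\phi_i$ be convex and $C^2$ with $\phi_i''(x_i^*)>0$. The kernels
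\[
h(\x)=\sum_ia_i\phi_i(x_i)+\sum_ib_i\frac{x_i^2}2,\qquad a_i,b_i\ge0,
\]
form a regular set, with no bound on the coefficients. This is the form proposed in \cite[Example 2.1]{MPSB}. It contains the set $\mathcal Q$ of diagonal quadratic kernels and, for $\phi_i=-\ln$, all weighted Burg entropies.
\end{example}

The next lemma supplies a seminorm in which some starting point is far from the solution while all steps are short.

\begin{lemma}\label{lem:weights}
There are $m_1,\dots,m_d\ge0$ such that $|\vv|_m=\sum_im_i|v_i|$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item $\|\vv\|_{\bs D}^2\ge|\vv|_m^2$ for every $\vv$ and every diagonal $\bs D\succeq\A$;
\item every $\vv$ can be changed, by flipping signs of its entries, into a vector $\vv'$ with $\|\vv'\|_{\A}^2\ge\frac2\pi|\vv|_m^2$;
\item $K:=\max\{|\vv|_m^2\mid\|\vv\|_{\A}=1\}\ge\frac2\pi\kappa_*$.
\end{enumerate}
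\end{lemma}

\begin{proof}
After diagonal scaling, the extreme eigenvalues of $\A$ are $1$ and $1/\kappa_*$. Let $V_+$ and $V_-$ be the corresponding eigenspaces. Let $\mathcal C_\pm$ be the compact convex set of diagonals of positive semidefinite matrices with unit trace and range in $V_\pm$.

These two sets intersect. Otherwise, separation gives a diagonal matrix $\bs G$ whose largest Rayleigh quotient $G_+$ on $V_+$ is smaller than its least Rayleigh quotient $G_-$ on $V_-$. As $s\downarrow0$, the extreme eigenvalues of $(\bs I+s\bs G)\A(\bs I+s\bs G)$ are
\[
1+2sG_++o(s)\quad\text{and}\quad(1+2sG_-)/\kappa_*+o(s).
\]
Their ratio falls below $\kappa_*$, a contradiction.

There are thus centered Gaussian vectors $\bs\xi^\pm\in V_\pm$ with the same variances $m_i^2$, where $\sum_im_i^2=1$. Note that $\E|\xi_i^\pm|=\sqrt{2/\pi}\,m_i$ and $\E\|\bs\xi^\pm\|\le1$.

(i) Since $\bs D^{-1}\preceq\A^{-1}$, we have $\sum_im_i^2/D_{ii}\le\E\|\bs\xi^+\|_{\A^{-1}}^2=1$. The Cauchy--Schwarz inequality gives the claim.

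(ii) Flip the entries of $\vv$ so that $v_i'\xi_i^+\ge0$. As $\A\bs\xi^+=\bs\xi^+$,
\[
\sqrt{2/\pi}\,|\vv|_m=\E\langle\vv',\bs\xi^+\rangle\le\E\big[\|\vv'\|_{\A}\|\bs\xi^+\|\big].
\]
The right-hand side is at most the largest possible value of $\|\vv'\|_{\A}$.

(iii) We have $\sqrt{2/\pi}=\E|\bs\xi^-|_m\le\sqrt K\,\E\|\bs\xi^-\|_{\A}\le\sqrt{K/\kappa_*}$.
\end{proof}

For $S\subseteq\{1,\dots,d\}$, let $\vv_S$ be the vector that equals $\vv$ on $S$ and $0$ elsewhere.

\begin{lemma}\label{lem:limit}
Suppose that Assumption~\ref{as:nd} holds and $N_{\cH}(\varepsilon)<\infty$. Let $\|\y_0\|_{\A}=1$. There are an integer $k\le N_{\cH}(\varepsilon)$, vectors $\y_1,\dots,\y_k$ and numbers $a_\ell,b_\ell\ge0$ with the following properties. With $r_\ell=\|\y_\ell\|_{\A}$ and $\vv^\ell=\y_{\ell+1}-\y_\ell$, we have $r_k^2\le\varepsilon$ and, for $\ell<k$,
\begin{gather}
r_\ell^2-r_{\ell+1}^2=b_\ell+a_\ell-\|\vv^\ell\|_{\A}^2\ge b_\ell,\label{eq:l1}\\
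\sum_{S\in\mathcal P}\|\vv_S^\ell\|_{\A}^2\le a_\ell\le4\quad\text{for every partition $\mathcal P$ of }\{1,\dots,d\}.\label{eq:l2}
\end{gather}
If $\cH$ is $\sigma$-symmetric, then $b_\ell\ge\sigma a_\ell$. If $\cH$ is regular, then $b_\ell\ge|\vv^\ell|_m^2$.
\end{lemma}

\begin{proof}
Take shortest runs from $\x^*+s\y_0$ as $s\downarrow0$. All their iterates are within $O(s)$ of $\x^*$. By \eqref{eq:sum}, the divergences along their steps are $O(s^2)$. Along a subsequence, the length $k$ is constant and
\[
\frac{\x^{(\ell)}-\x^*}s\to\y_\ell,\quad
\frac{2D_{h^{(\ell)}}(\x^{(\ell+1)},\x^{(\ell)})}{s^2}\to a_\ell,\quad
\frac{2D_{h^{(\ell)}}(\x^{(\ell)},\x^{(\ell+1)})}{s^2}\to b_\ell .
\]
Taylor's formula turns \eqref{eq:dec} into the equality in \eqref{eq:l1}. By separability and admissibility,
\[
D_h(\y+\vv,\y)=\sum_{S\in\mathcal P}D_h(\y+\vv_S,\y)\ge\sum_{S\in\mathcal P}D_f(\y+\vv_S,\y).
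\]
In the limit, this is the lower bound in \eqref{eq:l2}. The trivial partition yields the inequality in \eqref{eq:l1}. Hence $r_\ell\le1$, and \eqref{eq:sum} gives $a_\ell\le2\langle\A\y_\ell,\y_\ell-\y_{\ell+1}\rangle\le4$.

The claim about symmetry is immediate. If $\cH$ is regular, admissibility at $\y$ implies $\nabla^2h(\y)\succeq\nabla^2f(\y)\succeq(1-o(1))\A$. Lemma~\ref{lem:weights}(i) then gives, uniformly in $h$,
\[
2D_h(\y,\y^+)\ge(1-o(1))\|\y^+-\y\|_{\nabla^2h(\y)}^2\ge(1-o(1))|\y^+-\y|_m^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:low}
Suppose that Assumptions~\ref{as:f} and~\ref{as:nd} hold, and let $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item With arbitrary separable kernels,
\[
\frac{1-\sqrt\varepsilon}{\pi\sqrt2}\sqrt{\kappa_*}\le N(\varepsilon)\le Cd\sqrt{\kappa_*}\,\ln(2d\kappa_*)\ln(2/\varepsilon).
\]
\item If $\cH$ is $\sigma$-symmetric, then $\displaystyle N_{\cH}(\varepsilon)\ge\frac{2\sigma}{\pi^2}\,\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\,\kappa_*$.
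\item If $\cH$ is regular, then $\displaystyle N_{\cH}(\varepsilon)\ge\frac2\pi\,\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\,\kappa_*$.
\item There is a single kernel $h$, quadratic near $\x^*$, with $N_{\{h\}}(\varepsilon)\le\lceil\frac12\kappa_*\ln(1/\varepsilon)\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:limit} to a maximizer $\y_0$ in Lemma~\ref{lem:weights}(iii). Then
\begin{equation}\label{eq:travel}
\sqrt{2\kappa_*/\pi}\,(1-r_k)\le\sqrt K\,(1-r_k)\le|\y_0|_m-|\y_k|_m\le\sum_{\ell<k}|\vv^\ell|_m .
\end{equation}
For every $S$, we have $\|\vv_S\|_{\A}^2+\|\vv_{S^c}\|_{\A}^2\ge\frac12\|\vv_S-\vv_{S^c}\|_{\A}^2$. Hence \eqref{eq:l2} and Lemma~\ref{lem:weights}(ii) give
\begin{equation}\label{eq:a}
|\vv^\ell|_m^2\le\pi a_\ell\le4\pi .
\end{equation}

(i) The lower bound follows from \eqref{eq:travel} and \eqref{eq:a}. For the upper bound, scale the variables optimally. Theorem~\ref{thm:acc}(ii) then applies with $\kappa=2\kappa_*$ when $\x^{(0)}$ is close to $\x^*$.

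(ii), (iii) In both cases $r_\ell^2-r_{\ell+1}^2\ge b_\ell\ge\theta|\vv^\ell|_m^2$, with $\theta=\sigma/\pi$ and $\theta=1$ respectively. The Cauchy--Schwarz inequality in \eqref{eq:travel} yields
\[
\frac{2\theta\kappa_*}\pi(1-r_k)^2\le k(1-r_k^2).
\]
The claims follow because $r_k\le\sqrt\varepsilon$.

(iv) For $\kappa>\kappa_*$, choose a diagonal $\bs D$ with $\A\prec\bs D\preceq\kappa\A$. Apply Lemma~\ref{lem:complete} to boxes around $\x^*$ on which $\nabla^2f\preceq\bs D$, and set $h=\frac12\|\cdot\|_{\bs D}^2+\omega$. Near $\x^*$, this kernel is admissible and its step is $\y\mapsto\y-\bs D^{-1}\nabla f(\y)$. The derivative of this map at $\x^*$ has $\A$-norm at most $1-1/\kappa$. This is smaller than $e^{-1/\kappa_*}$ when $\kappa$ is close to $\kappa_*$.
\end{proof}

\begin{remark}
Apart from rounding, the ratio of the bounds in (iv) and (iii) is below $3.18$ for $\varepsilon=1/2$, and it tends to $\pi$ as $\varepsilon\to1$. Regular variable kernels remain useful, since a kernel that must be admissible at every point can be far more curved at $\x^*$ than the one in (iv). Once that excess is removed, only a constant factor in the halving time is left to gain. For small $\varepsilon$, our two bounds differ by a factor of order $\ln(1/\varepsilon)$.
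\end{remark}

\begin{proposition}\label{prop:sharp}
For every $\rho>0$ and $\varepsilon\in(0,1)$, there are quadratic functions, with $\kappa_*$ arbitrarily large, for which
\[
N_{\mathcal Q}(\varepsilon)\le(1+\rho)\frac{\kappa_*}{2\pi}\ln(1/\varepsilon).
\]
In particular, the constant $2/\pi$ in Theorem~\ref{thm:low}(iii) cannot be increased.
\end{proposition}

\begin{proof}
\emph{\textbf{Construction.}}
The mean absolute value of a coordinate on the unit sphere of $\R^n$ is asymptotic to $\sqrt{2/(\pi n)}$. Take $n$ large. Then take a large number $d$ of unit vectors $\bs p_i\in\R^n$, in opposite pairs, that approximate the uniform distribution well enough to ensure
\[
(\forall\bs a\in\R^n)\quad\frac1d\sum_i|\langle\bs p_i,\bs a\rangle|\le\sqrt{\frac{2+\rho}{\pi n}}\,\|\bs a\| .
\]
Let $\bs P$ have rows $\bs p_i$, and set $\bs B=\bs P\bs P^\top+\bs I-\one\one^\top/d$. The null space of $\bs B$ is $\R\one$. Write $\operatorname{osc}\g=\max_ig_i-\min_ig_i$. Subtracting from $\g$ the midpoint of its range, we get, for large $d$,
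\[
\|\g\|_{\bs B}^2\le\frac W4(\operatorname{osc}\g)^2,\qquad W=\frac{(2+3\rho/2)\,d^2}{\pi n}.
\]
Let $f(\x)=\frac12\|\x\|_{\A}^2$, where $\A^{-1}=\one\one^\top/d^2+M\bs B$. We let $M\to\infty$ with $\bs P$ fixed, so that $\A=\one\one^\top+O(1/M)$.

\emph{\textbf{Fixed metrics.}}
If $\bs D$ is diagonal and $\A\preceq\bs D\preceq\kappa\A$, then
\[
1=\one^\top\A^{-1}\one\ge\operatorname{tr}\bs D^{-1}=\operatorname{tr}(\bs P^\top\bs D^{-1}\bs P)\ge\frac M\kappa\operatorname{tr}\big((\bs P^\top\bs P)^2\big)\ge\frac{Md^2}{\kappa n}.
\]
Thus $\kappa_*\ge Md^2/n$.

\emph{\textbf{Variable metrics.}}
Normalize $f(\x^{(0)})=1$. At each step, minimize exactly along a coordinate $i$ for which $|g_i|$ is largest, where $\g=\A\x$. The new value and gradient are
\[
f^+=f(\x)-\frac{g_i^2}{2A_{ii}},\qquad\g^+=\g-g_i\one+O(1/M).
\]
Since $g_i$ is an extreme entry of $\g$, we have $\|\g^+\|_\infty=\operatorname{osc}\g+O(1/M)$. Furthermore, $2f(\x)=\|\g\|_{\A^{-1}}^2\le g_i^2+MW(\operatorname{osc}\g)^2/4$, and so
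\[
2f^+\le MW(\operatorname{osc}\g)^2/4+O(1/M).
\]
As long as $f^+\ge\varepsilon$, these relations imply $\|\g^+\|_\infty^2\ge(8-o(1))f^+/(MW)$. Every step after the first therefore multiplies $f$ by at most $1-(4-o(1))/(MW)$. We reach $f<\varepsilon$ within $(1+o(1))\frac14MW\ln(1/\varepsilon)$ steps, and $\frac14MW\le(1+3\rho/4)\kappa_*/(2\pi)$.

By \eqref{eq:split}, each exact coordinate minimization is a limit of VBMM maps with kernels in $\mathcal Q$. By continuity, such kernels reach $f<\varepsilon$ in the same number of steps. The last assertion follows by letting $\rho\to0$ and $\varepsilon\to1$.
\end{proof}

\section{Application to Dirichlet maximum likelihood estimation}\label{sec:dir}

We now return to the application of \cite{MPSB}. Its Hessian is a diagonal matrix minus a matrix of rank one. We show that this structure limits all separable majorants, whether regular or not.

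\subsection{Rank-one coupling}

\begin{proposition}\label{prop:rankone}
Suppose that Assumption~\ref{as:nd} holds and that, after diagonal scaling, $\A=\bs I-\bs p\bs p^\top$ with $0<\|\bs p\|<1$. Set
\[
\kappa=\frac1{1-\|\bs p\|^2},\qquad\beta=\max_i\frac{p_i^2}{1-p_i^2}.
\]
Then
\[
N(1/4)\ge\min\bigg\{\frac{\kappa-1}4,\ \frac18\sqrt{\frac{\kappa-1}\beta}\bigg\}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:limit} with $\y_0$ a positive multiple of $\bs p$. We have $\langle\bs p,\y\rangle\le\sqrt{\kappa-1}\,\|\y\|_{\A}$ for all $\y$, with equality at $\y_0$.

The partition into singletons gives $\sum_i(1-p_i^2)(v_i^\ell)^2\le a_\ell\le4$. By \eqref{eq:l1},
\[
r_\ell^2-r_{\ell+1}^2\ge\langle\bs p,\vv^\ell\rangle^2-\sum_ip_i^2(v_i^\ell)^2\ge\langle\bs p,\vv^\ell\rangle^2-4\beta .
\]
Summing over $\ell$ and using the Cauchy--Schwarz inequality, we find
\[
(\kappa-1)(1-r_k)^2\le\langle\bs p,\y_0-\y_k\rangle^2\le k(1-r_k^2)+4\beta k^2 .
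\]
Since $r_k\le1/2$, this gives $\kappa-1\le3k+16\beta k^2$. That inequality fails if $k$ is smaller than both stated quantities.
\end{proof}

\begin{remark}\label{rem:dim}
Let $d\ge2$ and $f=\frac12\|\cdot\|_{\A}^2$, with all $p_i$ equal. Then $\A$ has condition number $\kappa$ and $\beta\le1/(d-1)$. For $\kappa\ge2$, every separable VBMM method thus needs of order $\min(\kappa,\sqrt{d\kappa})$ iterations from some starting point.

In this example $L=1$ and $R^2=2\kappa f(\x^{(0)})$, so the target accuracy $\varepsilon=f(\x^{(0)})/4$ corresponds to $LR^2/\varepsilon=8\kappa$. For $d\ge4\kappa$, reaching it takes at least $(\kappa-1)/4$ iterations. Hence the rate $LR^2/k$ cannot be improved uniformly in $d$.
\end{remark}

\subsection{The Dirichlet likelihood}

Let $d\ge2$, and let $\bs\zeta_1,\dots,\bs\zeta_M$ be points of the open unit simplex that are not all equal. On $\cD=(0,+\infty)^d$, the averaged negative log-likelihood is
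\[
f(\bs\alpha)=\sum_i\ln\Gamma(\alpha_i)-\ln\Gamma\Big(\sum_i\alpha_i\Big)-\frac1M\sum_{n=1}^M\sum_i(\alpha_i-1)\ln\zeta_{n,i}.
\]
By \cite[Proposition 4.1]{MPSB}, $f$ is lower semicontinuous, strictly convex and coercive. Its Hessian is positive definite \cite{Ronning}. Assumptions~\ref{as:f} and~\ref{as:nd} are therefore satisfied.

Let $\bs\alpha^*$ be the minimizer, and set $s=\sum_i\alpha_i^*$ and $\psi_1=(\ln\Gamma)''$. Minka's method \cite{Minka} is Algorithm~\ref{alg:vbmm} with the fixed kernel $h_0(\bs\alpha)=\sum_i\ln\Gamma(\alpha_i)$. This kernel is admissible everywhere because $h_0-f$ is convex.

\begin{proposition}\label{prop:dir}
Let
\[
\kappa=\Big(1-\sum_i\frac{\psi_1(s)}{\psi_1(\alpha_i^*)}\Big)^{-1}.
\]
If $\max_i\alpha_i^*/s\le1/(4\kappa)$, then
\[
\frac{\kappa-1}4\le N(1/4)\le N_{\{h_0\}}(1/4)\le\lceil\kappa\ln2\rceil .
\]
\end{proposition}

\begin{proof}
Scale the variables so that $\nabla^2h_0(\bs\alpha^*)=\bs I$. Then $\A=\bs I-\bs p\bs p^\top$ with $p_i^2=\psi_1(s)/\psi_1(\alpha_i^*)$. The function
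\[
t\psi_1(t)=\int_0^\infty e^{-r}\frac{r/t}{1-e^{-r/t}}\,dr
\]
is decreasing, so $p_i^2\le\alpha_i^*/s$. Hence $\beta\le1/(4\kappa-1)$, and Proposition~\ref{prop:rankone} gives the lower bound.

The derivative of Minka's map at $\bs\alpha^*$ is $\bs I-\A$. Its $\A$-norm is $1-1/\kappa<e^{-1/\kappa}$, which gives the upper bound.
\end{proof}

\begin{remark}
For $\bs\alpha^*=a\one$, we have $\kappa\sim2ad/(d-1)$ as $a\to\infty$, and two regimes appear. When $d\ge4\kappa$, no separable majorants divide the gap by four faster than Minka's method, up to a constant factor. When $d$ is fixed and $a\to\infty$, Minka's method needs of order $a$ iterations, while Theorem~\ref{thm:low}(i) gives $N(1/4)=O(\sqrt a\ln a)$. The closed-form kernels of \cite{MPSB} belong to Example~\ref{ex:reg}, so Theorem~\ref{thm:low}(iii) applies to them in both regimes.
\end{remark}

\section{Conclusion}

Varying a separable Bregman majorant can change the order of convergence. In fixed dimension and up to logarithmic factors, it gives the rate $1/k^2$ on smooth convex problems and the optimal complexity $\sqrt{\kappa_*}$ on every nondegenerate one. This gain requires strongly asymmetric divergences. With regular kernels, the halving time stays within a constant close to $\pi$ of that of the best fixed diagonal metric.

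Three questions remain open. The optimal factor in front of $\sqrt\kappa$ lies between $\sqrt d$ and $d$, up to a logarithm. It would be useful to have an accelerated family $(h_{\y})$ in closed form. Finally, our analysis does not cover an additional nonsmooth term.

\end{document}
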